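# Spurious maxima in regression with missing covariates: An exponential threshold for the EM algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing guarantees for the EM algorithm in linear regression with missing covariates require a good initialization and a bounded signal-to-noise ratio (SNR), and simulations show bad local optima at high SNR. We ask whether these optima survive in high dimensions. Suppose that each of $d$ Gaussian covariates is missing with a fixed probability $\rho$. If the nonzero coefficients agree up to subexponential factors, then spurious maxima of the population likelihood first appear at SNR $(1-\rho)^{-d/3+o(d)}$. For arbitrary coefficients there are none below $(1-\rho)^{-d/4+o(d)}$, and the exponent $1/4$ cannot be improved uniformly in $\rho$. As $\rho\to0$, this exponential regime begins abruptly at dimension $4/\rho^2$. Below the threshold, given a sample size nearly linear in $d$ and polynomial in the SNR, the sample likelihood has a single local maximum with high probability, and EM converges to it from almost every initialization.

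## 1. Introduction

The EM algorithm [4] increases the likelihood at each step, so its success depends on which local maxima the likelihood has. Balakrishnan, Wainwright and Yu [2] gave local guarantees for three models. For their two mixture models, global convergence has since been established [3, 8, 16, 17], although larger mixtures can have bad local maxima [7].

Their third model, linear regression with covariates missing completely at random, is less well understood. Their guarantee holds in a ball around the true parameter $\theta^*$, and it requires the missing probability $\rho$ to be at most of order $(\sigma/\|\theta^*\|)^4$. Later analyses [14, 15, 18] are also local and also restrict the SNR $\|\theta^*\|/\sigma$. Figure 3 of [2] shows, in dimension ten, that a larger SNR leads the iterates to bad optima, and the authors leave the tightness of their result open. Recent minimax theory avoids the nonconvex likelihood by using a convex surrogate [13]. Multiple modes in Gaussian likelihoods with missing entries have been studied for bivariate samples [6, 12].

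We ask how the SNR needed to create a bad optimum depends on the dimension. To our knowledge this question has not been considered, and $d$ does not appear in the population condition of [2]. The answer is that the required SNR is exponential in $d$.

- **A sharp SNR threshold.** Spurious maxima appear when the SNR is roughly the inverse cube root of $(1-\rho)^d$, the probability of a complete record. Coefficients spread over exponentially many orders of magnitude can lower the threshold, but not below the inverse fourth root.
- **A sharp dimension threshold.** For small $\rho$, a constant SNR can create spurious maxima when $d\sim\kappa/\rho^2$ with $\kappa<4$. When $\kappa>4$, an SNR exponential in $1/\rho$ is needed.
- **A global finite-sample guarantee.** Below the threshold, standard EM computes the maximum likelihood estimate from almost every point of $\mathbb R^d$. It needs no pilot estimator, projection or sample-splitting, and $\rho$ may be any number in $(0,1)$.

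*Roadmap.* Section 2 defines the model and explains the exponent $1/3$ informally. Sections 3 and 4 state the population and sample-based results. Section 5 contains the proofs.

## 2. Background and intuition

### 2.1. The model and the EM updates

Let $X\sim\mathcal N(0,I_d)$ and $Y=\langle\theta^*,X\rangle+\sigma W$, where $W\sim\mathcal N(0,1)$ is independent of $X$ and $\sigma$ is known. We rescale so that $\sigma=1$. The SNR is then the Euclidean norm $\|\theta^*\|$, and we set
$$s:=\sqrt{1+\|\theta^*\|^2},\qquad q:=1-\rho .$$
The missing set $S$ contains each index independently with probability $\rho\in(0,1)$, independently of $(X,Y)$. Its complement is $O$. We observe $n$ independent copies of $(S,X_O,Y)$.

A subscript $S$ or $O$ sets all other coordinates to zero. We write $\mathbb P_n$ for the empirical average and $\mathbb E[Z;F]$ for $\mathbb E[Z1_F]$. The letters $c,C$ denote positive universal constants.

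For $\theta\in\mathbb R^d$, put $\Delta=\theta-\theta^*$ and
$$e=Y-\langle\theta,X_O\rangle,\quad D=1+\|\theta_S\|^2,\quad D^*=1+\|\theta^*_S\|^2,\quad N=D^*+\|\Delta_O\|^2 .$$
Given $S$, the residual $e$ has variance $D$ under the fitted model and variance $N$ under the truth. Up to constants, the *negative* sample and population log-likelihoods are
$$L_n(\theta)=\tfrac12\mathbb P_n[\log D+e^2/D],\qquad L(\theta)=\tfrac12\mathbb E[\log D+N/D].$$

Under $\theta$, the conditional mean of $X$ given a record is $\mu=X_O+e\theta_S/D$, and its conditional covariance is $I_S-\theta_S\theta_S^T/D$. The EM update is therefore
$$M_n(\theta)=\theta-\Sigma_n(\theta)^{-1}\nabla L_n(\theta),\qquad \Sigma_n(\theta)=\mathbb P_n[\mu\mu^T+I_S-\theta_S\theta_S^T/D].\tag{2.1}$$
The usual EM bound takes the form
$$L_n(\theta+h)\le L_n(\theta)+\langle\nabla L_n(\theta),h\rangle+\tfrac12h^T\Sigma_n(\theta)h.\tag{2.2}$$
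Replacing $\mathbb P_n$ by $\mathbb E$ gives the population versions $M$ and $\Sigma$.

The update (2.1) is EM as defined in Section 2 of [2]. Formula (A.7c) in the supplement to [2] instead puts the identity in the missing block of the conditional second moment. This omits the term $(e^2/D^2-1/D)\theta_S\theta_S^T$, which has mean zero at $\theta^*$. Our results concern the exact update.

The Fisher information is $\nabla^2L(\theta^*)=\mathbb E[I_O/D^*+2\theta_S^*\theta_S^{*T}/D^{*2}]$. Let $A^*:=\mathbb E[1/D^*]$, which is at least $1/(1+\rho\|\theta^*\|^2)$ by Jensen's inequality. Then
$$qA^*I\preceq\nabla^2L(\theta^*)\preceq(1-\rho/2)I,\qquad \operatorname{tr}\nabla^2L(\theta^*)\le(d+2)A^*,\qquad\Sigma(\theta^*)=I.\tag{2.3}$$

### 2.2. Benign likelihoods and traps

A *strict saddle* [5] is a stationary point whose Hessian has a negative eigenvalue.

**Definition 1.** The population likelihood is *benign* if every stationary point of $L$ other than $\theta^*$ is a strict saddle. A *trap* is a closed set $\mathcal T$ with $\theta^*\notin\mathcal T$ and $\min_{\mathcal T}L<\min_{\partial\mathcal T}L$.

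A trap contains a spurious local maximum of the likelihood. Both notions have direct consequences for EM.

**Lemma 1.** *Consider population EM, or sample EM when every covariate is missing at least once.*

(a) *Every EM sequence converges to a stationary point.*

(b) *If $\Sigma-\nabla^2L$ (respectively $\Sigma_n-\nabla^2L_n$) is nonsingular at some stationary point, then the initializations that lead to strict saddles form a Lebesgue null set.*

(c) *Every trap contains a nonempty open set that population EM never leaves.*

By (2.3), the hypothesis of (b) always holds in the population. Thus population EM converges to $\theta^*$ from almost every point when the likelihood is benign, and it fails on an open set when there is a trap.

### 2.3. Why the exponent is one third

The following argument is only heuristic. Suppose that $\theta_j^*$ is of order $s$ and that $\theta_j$ has the wrong sign. Typical records have $D$ of order $s^2$, so they pull $\theta_j$ toward $\theta_j^*$ with a force of order $1/s$. Records with $S=\{j\}$ have probability about $q^d$ and contribute $N/(1+\theta_j^2)$. They create a ridge along $\theta_j=0$ of unit width and height about $q^ds^2$. The ridge stops the iterates when $q^ds^3\gtrsim1$.

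The main task is to exclude every other mechanism. We do so by examining the curvature along the *smallest* coordinate of a stationary point.

## 3. Population-level analysis

### 3.1. General guarantees

Let $\theta^*_{\min}$ be the smallest nonzero value of $|\theta_j^*|$, with $\theta^*_{\min}=0$ if $\theta^*=0$. Define the probability of a nearly complete record by
$$p:=\mathbb P[|S|<K],\qquad K:=\frac4{\rho q^2}+\frac{32}q .$$

**Theorem 1.** *There is a universal constant $c>0$ such that the likelihood is benign whenever*
$$p\,s^4\log^8(2s/\rho)\le c\,\rho^{10}q^3\max\{1,\theta^*_{\min}\}.\tag{3.1}$$

**Theorem 2.** *Suppose that some coordinate satisfies*
$$|\theta_j^*|\ge24/\rho\qquad\text{and}\qquad\rho^2q^{d-1}|\theta_j^*|^3\ge120\log(2s).\tag{3.2}$$
*Then the half-space $\{\theta:\theta_j\theta_j^*\le0\}$ is a trap.*

For fixed $\rho$ we have $p=O(d^Kq^d)$. Since also $\max_j|\theta_j^*|\ge\|\theta^*\|/\sqrt d$, the two theorems give the following.

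**Corollary 1 (SNR threshold).** *Fix $\rho\in(0,1)$ and $\alpha\ge0$, and let $d\to\infty$ with $\|\theta^*\|=(1-\rho)^{-(\alpha+o(1))d}$. For all large $d$:*

(a) *if $\alpha<1/4$, the likelihood is benign;*

(b) *if $\alpha<1/3$ and $\theta^*_{\min}\ge\exp(-o(d))\|\theta^*\|$, the likelihood is benign;*

(c) *if $\alpha>1/3$, there is a trap.*

**Remarks.**

- If $\|\theta^*\|/\theta^*_{\min}$ is polynomial in $d$, the theorems locate the threshold within a polynomial factor of $(1-\rho)^{-d/3}$. This covers vectors of any sparsity with comparable nonzero entries. It also covers uniformly random directions, with probability tending to one.
- Spurious *stationary points* appear much earlier. If $\theta^*=(a,0,\dots,0)$, then at $(t,0,\dots,0)$ all partial derivatives of $L$ vanish except the first, which equals $(t-a)[q+\rho t(t+a)/(1+t^2)^2]$. This has a negative root once $a>1+4q/\rho$. Hence "almost every" cannot be replaced by "every", and no global contraction argument can prove Theorem 1.

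### 3.2. Sharpness of the dimension and of the worst-case exponent

**Theorem 3 (Dimension threshold).** *Let $\rho\to0$ and $\rho^2d\to\kappa\in(0,\infty)$. The following hold for all sufficiently small $\rho$.*

(a) *If $\kappa>4$, the likelihood is benign whenever $\|\theta^*\|\le\exp(c(\kappa)/\rho)$, for some $c(\kappa)>0$.*

(b) *If $\kappa<4$, fix any $\xi>2$ with $\kappa<2+2\sqrt{1-4/\xi^2}$. Then the model with $\theta^*=\xi d^{-1/2}(1,\dots,1)$ has a trap.*

The assumption on $\theta^*_{\min}$ in Corollary 1(b) cannot be dropped.

**Theorem 4 (Worst-case exponent).** *For each $\alpha\in(1/4,1/3)$ there is $\rho_0<1$ with the following property. For all $\rho\in[\rho_0,1)$ and $d\ge8$, some model with $\|\theta^*\|\le2(1-\rho)^{-\alpha d-2}$ has a trap.*

## 4. Sample-based analysis

The finite-sample guarantee holds under the same condition as Theorem 1.

**Theorem 5.** *Suppose that (3.1) holds and that $n\ge2$ satisfies*
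$$\frac n{\log n}\ge\Big(\frac{2s}{\rho q}\Big)^Cd$$
*for a sufficiently large universal constant $C$. Then there is an event $\mathcal E$ of probability at least $1-C/n$ on which:*

(a) *the sample likelihood has exactly one local maximizer $\widehat\theta$ in $\mathbb R^d$;*

(b) *sample EM converges to $\widehat\theta$ from Lebesgue-almost every initialization.*

*Moreover,*
$$\mathbb E\big[\|\widehat\theta-\theta^*\|^2;\mathcal E\big]\le\frac{4(d+2)(1+\rho\|\theta^*\|^2)}{q^2n}.\tag{4.1}$$

**Remarks.**

- Any independent random initialization with a density finds the maximum likelihood estimate almost surely on $\mathcal E$.
- The bounded-SNR assumption is usually motivated by the minimax lower bounds of Loh and Wainwright [10]. Those bounds concern estimation error, and the bound (4.1) does grow with the SNR. They do not prevent EM from converging.

## 5. Proofs

### 5.1. Proof of Lemma 1

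We use population notation for both cases.

(a) The function $L$ is analytic and coercive, and $\Sigma\succeq\mathbb E[I_S/D]\succ0$. By (2.2), the iterates stay in a compact set, and the step $h=\theta^{t+1}-\theta^t$ satisfies
$$L(\theta^t)-L(\theta^{t+1})\ge\tfrac12h^T\Sigma(\theta^t) h\ge c'\|\nabla L(\theta^t)\|\,\|h\|,$$
where $c'>0$ does not depend on $t$. By Theorem 3.2 of [1], a bounded sequence that satisfies this inequality for an analytic function, and moves only when the function strictly decreases, converges. The limit is a fixed point of $M$, so it is stationary.

(b) We adapt the stable-manifold argument of [7, 9] to a map that need not be invertible. At a strict saddle, the Jacobian $I-\Sigma^{-1}\nabla^2L$ is self-adjoint for the inner product defined by $\Sigma$, and it has an eigenvalue greater than one. Split $\mathbb R^d=V_+\oplus V_0$ according to whether the eigenvalues have modulus greater than one. Choose $\eta>0$ so that these moduli are at least $1+5\eta$, and choose a ball on which $M$ minus its linearization is $\eta$-Lipschitz.

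Suppose that two points of the ball differ by $\delta\neq0$, with $\|\delta_+\|\ge\|\delta_0\|$. Their images differ by a vector $\delta'$ with
$$\|\delta'_+\|\ge(1+3\eta)\|\delta_+\|,\qquad\|\delta'_0\|\le(1+2\eta)\|\delta_+\|.$$
By iteration, the two orbits cannot both stay in the ball. The points whose orbits stay therefore lie in a Lipschitz graph over $V_0$, which is a null set.

Countably many such balls cover the strict saddles. By hypothesis, the Jacobian determinant of the analytic map $M$ is not identically zero. So $M$ is a local diffeomorphism outside a closed null set, and preimages of null sets are null. The claim follows.

(c) By (2.2), $L\le L(\theta)$ on the whole segment from $\theta$ to $M(\theta)$. Hence the open set $\{\theta\in\mathcal T:L(\theta)<\min_{\partial\mathcal T}L\}$ is invariant. ∎

### 5.2. Proof of Theorem 1

Define the following functions of $\theta$:
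$$A=\mathbb E[1/D],\qquad b_j=\mathbb E[1/D;\,j\notin S],\qquad c_j=\mathbb E[N/D^2;\,j\in S],\qquad r_j=\frac{c_j-A}{b_j}.$$
Since $D$ increases with $S$, we have $qA\le b_j\le A$. Also $1\le N,D\le(s+\|\theta\|)^2$, and
$$N=s^2+\sum_{j\in O}g_j,\qquad g_j:=\theta_j^2-2\theta_j\theta_j^*.\tag{5.1}$$
Differentiation gives $\nabla L=\mathbb E[\theta_S(D-N)/D^2+\Delta_O/D]$, and hence
$$\partial_jL=(A-c_j)\theta_j-b_j\theta_j^*=-b_j(r_j\theta_j+\theta_j^*),\tag{5.2}$$
$$\partial_j^2L=A-c_j+\theta_j^2\,\mathbb E[4N/D^3-2/D^2;\,j\in S],\tag{5.3}$$
$$\langle\nabla L,\theta\rangle=1+\mathbb E[N/D^2]-\mathbb E[(1+s^2-\langle\theta_O,\theta^*\rangle)/D].\tag{5.4}$$

The next lemma shows that some $r_j$ is positive at every spurious stationary point.

**Lemma 2.** *With $u=\|\Delta_O\|^2/D$, every $\theta$ satisfies*
$$\sum_jr_jb_j\Delta_j^2+2\langle\nabla L,\Delta\rangle\ge\mathbb E\Big[\frac u{1+u}\Big].$$

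*Proof.* Put $v=D^*/D$, so that $N/D=u+v$. Since $2\langle\theta_S,\Delta\rangle=D-D^*+\|\Delta_S\|^2$,
$$2\langle\nabla L,\Delta\rangle=\mathbb E[(1-v)(1-v-u)+u]+\mathbb E[\|\Delta_S\|^2(D-N)/D^2+u].$$
The second expectation equals $\sum_j(A-c_j)\Delta_j^2=-\sum_jr_jb_j\Delta_j^2$. The first integrand is $(1-v)^2+uv$. If $v\ge1$, it is at least $u$. If $v\le1$, it is at least $(1-v)^2+uv^2\ge u/(1+u)$. ∎

**Lemma 3.** *If $\|\theta\|\,\|\nabla L(\theta)\|\le1/4$, then $s+\|\theta\|\le R:=Cs\rho^{-2}\log^2(2s/\rho)$.*

*Proof.* Write $\|\theta\|=\lambda s$. We may assume that $\lambda\ge16/\rho$. By (5.4), $3/4\le A(2+\lambda)s^2$. Thus $A\ge1/(2\lambda s^2)$, and in particular $\|\nabla L\|\le As$.

Let $j$ maximize $|\theta_j|$. By (5.2), $|A-c_j||\theta_j|\le2As$, so either $|\theta_j|\le4s$ or $c_j\ge A/2$. Since $c_j\le4\lambda^2s^2/\theta_j^4$, both cases give $\theta_j^2\le4\lambda^{3/2}s^2$.

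The variable $\|\theta_S\|^2$ is a sum of independent terms in $[0,\theta_j^2]$ with total mean $\rho\lambda^2s^2$. By Chernoff's bound, it is less than half its mean with probability at most $\exp(-\rho\sqrt\lambda/32)$. Therefore
$$\frac1{2\lambda s^2}\le A\le\frac2{\rho\lambda^2s^2}+\exp(-\rho\sqrt\lambda/32).$$
It follows that $\exp(\rho\sqrt\lambda/32)\le4\lambda s^2$, which implies the claim. ∎

Set $\beta=\rho q\le1/4$ and $\nu=q\beta^2/60$, and note that $K=4(1+8\beta)/(q\beta)$. We choose the constant in (3.1) so that this condition reads
$$pR^4\le\nu\max\{1,\theta^*_{\min}\}.\tag{5.5}$$
Theorem 1 follows from Lemma 3 and the next result. We allow a small gradient so that the result also applies to samples.

**Proposition 1.** *Assume (5.5). Let $\theta\ne\theta^*$ satisfy $s+\|\theta\|\le R$ and $\|\nabla L(\theta)\|\le q\nu R^{-3}\min\{1,\|\Delta\|\}$. If $k$ minimizes $|\theta_k|$, then $\partial_k^2L(\theta)\le-4\nu/R^2$.*

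*Proof.* We have $A\ge R^{-2}$ and $b_j\ge qR^{-2}$. Since $\max\{1,\theta^*_{\min}\}\le R^2$, we also have $pR^2\le\nu$. By (5.2),
$$|g_j-(1+2r_j)\theta_j^2|=2|\theta_j\partial_jL|/b_j\le2\nu\qquad\text{for all }j.\tag{5.6}$$
Let $G=\{|S|\ge K\}$. The choice of $k$ ensures that $\theta_k^2\le D/K$ on $G$.

*Step 1: the maximum $r:=\max_jr_j$ is at least $\beta/(1+5\beta)$.* We may assume that $r\le\beta$. Then $c_k\le(1+\beta)A$ and $g_k\le(1+2\beta)\theta_k^2+2\nu$.

For $S\in G$ with $k\notin S$, put $S'=S\cup\{k\}$. Then $D(S')\le(1+1/K)D(S)$ and $N(S)=N(S')+g_k$, so
$$\frac{N(S)}{D(S)^2}\le\Big(1+\frac1K\Big)^2\frac{N(S')}{D(S')^2}+\Big(\frac{1+2\beta}K+2\nu\Big)\frac1{D(S)}.$$
Sum over these sets using $\rho\,\mathbb P[S]=q\,\mathbb P[S']$, and add the sets that contain $k$. Since $1/K\le\beta/4$, we obtain
$$\rho\,\mathbb E[N/D^2;G]\le\Big(1+\frac1K\Big)^2c_k+\Big(\frac{1+2\beta}K+2\nu\Big)A\le(1+3\beta)A.$$

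Let $U=\mathbb E[u]=\sum_jb_j\Delta_j^2$, so that $U\ge qA\|\Delta\|^2>0$. The bounds $u^2\le\|\Delta\|^2N/D^2$ and $u\le\|\Delta\|^2$ give
$$\mathbb E[u(1+u);G]\le\frac{1+4\beta}\beta U,\qquad\mathbb E[u;G]\ge U-p\|\Delta\|^2\ge(1-\nu/q)U.$$
Moreover $|\langle\nabla L,\Delta\rangle|\le\nu U$. By Lemma 2 and the Cauchy–Schwarz inequality,
$$rU\ge\frac{\mathbb E[u;G]^2}{\mathbb E[u(1+u);G]}-2\nu U\ge\Big(\frac\beta{1+4\beta}-\frac{\beta^2}{15}\Big)U\ge\frac{\beta U}{1+5\beta}.$$

*Step 2: transfer to the smallest coordinate.* Choose $j$ with $r_j=r$. By (5.6), $g_k\le g_j+4\nu$. Consider a set $S$ that contains $j$ but not $k$, and replace $j$ by $k$. This preserves its probability and does not increase $D$. By (5.1), it decreases $N$ by at most $4\nu\le4\nu N$. Hence
$$c_k\ge(1-4\nu)c_j\ge(1-4\nu)(1+qr)A,$$
which also holds if $j=k$. Writing $h:=c_k-A$ and using Step 1, we get
$$h\ge\Big(\frac{q\beta}{1+5\beta}-5\nu\Big)A\ge\frac{q\beta A}{1+6\beta},\qquad\text{and so}\qquad\beta h\ge\frac{24\nu}{R^2}.\tag{5.7}$$

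*Step 3: curvature.* Splitting the expectation in (5.3) over $G$ and its complement gives
$$\partial_k^2L\le-h+\frac4K(A+h)+J,\qquad J:=\frac{4pR^2\theta_k^2}{(1+\theta_k^2)^3}\le pR^2\min\Big\{1,\ 4\theta_k^2,\ \frac1{2|\theta_k|}\Big\}.$$
By (5.7), $A+h\le h(1+7\beta)/(q\beta)$. So the first two terms sum to at most $-\beta h/(1+8\beta)\le-\beta h/3$. It remains to show that $J\le\beta h/6$, and there are three cases.

- If $\theta^*_{\min}\le1$, then $J\le pR^2\le\nu/R^2$ by (5.5).
- If $\theta_k^*=0$, then (5.2) gives $h|\theta_k|\le\nu/R^3$. Hence $|\theta_k|\le1/(24R)$, and $J\le4\nu\theta_k^2\le\nu/R^2$.
- Otherwise $|\theta_k^*|\ge\theta^*_{\min}>1$, and (5.2) gives $h|\theta_k|\ge q\theta^*_{\min}/(2R^2)$. Hence $J\le pR^4h/(q\theta^*_{\min})\le\nu h/q=\beta^2h/60$.

In each case (5.7) yields $\partial_k^2L\le-\beta h/6\le-4\nu/R^2$. ∎

### 5.3. Proof of Theorem 2

By symmetry, take $a:=\theta_j^*>0$. Let $\bar\theta$ minimize $L$ on the hyperplane $\{\theta_j=0\}$. On this hyperplane $N\ge a^2$, so $a^2A(\bar\theta)\le2L(\bar\theta)$.

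To bound $L(\bar\theta)$, consider the point of the hyperplane obtained by moving each $\theta_i^*$ with $i\ne j$ a distance $a/\sqrt d$ away from zero. At this point $N\le D+2a^2$ and $1+ma^2/d\le D\le4s^2$, where $m=|S\setminus\{j\}|$. Since
$$\mathbb E[1/m;\,m\ge1]\le2\,\mathbb E[1/(m+1)]\le2/(\rho d),$$
we obtain
$$a^2A(\bar\theta)\le\log(4s^2)+1+\frac4\rho+2a^2q^{d-1}<\frac{10\log(2s)}\rho+2a^2q^{d-1}.$$

Now change the $j$th coordinate of $\bar\theta$ to $-1$. If $j\notin S$, then $N$ increases by $2a+1\le3a$ and $D$ is unchanged. If $j\in S$, then $\log D$ increases by at most $1/D$ and $N/D$ decreases. For $S=\{j\}$, this decrease is at least $a^2/2$. The change in $2L$ is therefore at most
$$3aA(\bar\theta)-\tfrac12\rho q^{d-1}a^2<\frac{30\log(2s)}{\rho a}+6aq^{d-1}-\tfrac12\rho q^{d-1}a^2\le0,$$
where the last step uses (3.2). ∎

### 5.4. Proof of Theorem 3

(a) Here $K=(4+o(1))/\rho$ and $\mathbb E|S|=(\kappa+o(1))/\rho$. By Chernoff's bound, $p$ is exponentially small in $1/\rho$, and Theorem 1 applies.

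(b) Consider the line $\theta(\tau)=-(\tau/\rho)\theta^*$, with $\tau$ in a compact subinterval of $(0,\infty)$. Put $\zeta=|S|/(\rho d)$. Then $\zeta\to1$ in probability, and $\zeta\notin[1/2,2]$ has probability exponentially small in $1/\rho$. Both facts remain true after conditioning on the status of two coordinates. All integrands below are polynomially bounded in $1/\rho$, so we may restrict to $\zeta\in[1/2,2]$.

We have $D=1+\tau^2\xi^2\zeta/\rho$, and (5.1) gives
$$\frac ND=\frac{1-\rho\zeta}{\rho\zeta}-\frac{1-\rho\zeta}{\rho\zeta D}+\frac{1+\xi^2+2(1-\rho\zeta)\tau\xi^2/\rho}D.$$
The first term does not depend on $\tau$. Up to additive constants, $2L(\theta(\tau))$ thus converges uniformly to
$$f(\tau)=2\log\tau-\frac1{\xi^2\tau^2}+\frac2\tau,\qquad f'(\tau)=\frac{2(\tau^2-\tau+\xi^{-2})}{\tau^3}.$$
The function $f$ has a strict local minimum at $\tau_+=(1+\sqrt{1-4/\xi^2})/2$, and $\tau_+>\kappa/4$ by assumption. So the restriction of $L$ to the line has a local minimizer $\tau_\rho\to\tau_+$, which is strict by analyticity.

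By permutation symmetry, $\nabla L$ is parallel to the line at each point of the line. Hence $\theta(\tau_\rho)$ is stationary, and (5.2) gives $A-c_1=-\rho b_1/\tau_\rho$. By symmetry again, the Hessian acts on the orthogonal complement of the line as the scalar
$$\partial_1^2L-\partial_1\partial_2L=-\frac{\rho b_1}{\tau_\rho}+\mathbb E\Big[\frac{4\theta_1^2N}{D^3}+\frac{4\theta_1\Delta_1-2\theta_1^2}{D^2};\ 1\in S,\ 2\notin S\Big].$$
The second term in the expectation is positive, because $\theta_1\Delta_1\ge\theta_1^2$. With $\bar D=\tau_\rho^2\xi^2/\rho$, we have $D\sim\bar D$, $N\sim\bar D/\rho$, $b_1\sim1/\bar D$ and $\theta_1^2=\bar D/(\rho d)$. The scalar is therefore at least
$$\frac\rho{\bar D}\Big(\frac4\kappa-\frac1{\tau_+}+o(1)\Big)>0.$$
Near $\theta(\tau_\rho)$, the function $L$ thus increases strictly as one moves orthogonally off the line. So $\theta(\tau_\rho)$ is a strict local minimizer, and a small closed ball around it is a trap. ∎

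### 5.5. Proof of Theorem 4

Let $m=d-7$ and $\lambda=q^{-\alpha}$. As $q\to0$, we have $q\lambda^3\to0$ and $q\lambda^4\to\infty$. Label $m$ of the coordinates $0,\dots,m-1$, and let $Z$ be the set of the other seven. Define
$$\tau_i=\lambda^{m-i},\qquad a=\tau_0/q^2,\qquad\theta_i^*=a(q\lambda^3)^i\quad(0\le i<m),\qquad\theta_Z^*=0.$$
For small $q$ we have $\|\theta^*\|\le2a\le2q^{-\alpha d-2}$. For a large universal constant $B$, let
$$\mathcal T=\{\theta:\ t_i:=-\theta_i\in[\tau_i/B,\,B\tau_i]\ \text{ for }0\le i<m\}.$$
We show that every minimizer of $L$ on $\mathcal T$ is interior. Below, $O(\cdot)$ and $\Theta(\cdot)$ hide universal constants that do not depend on $B$. The notation $o(\cdot)$ refers to $q\to0$ with $B$ and $\alpha$ fixed, uniformly in $d$ and in the indices.

On $\mathcal T$ we have $N\ge a^2$ and $1+\sum_it_i^2=o(a^2)$. For $l<m$, let $F_l$ be the event that $S\cap Z=\emptyset$ and $\min S=l$. Let $F_m=\{S=\emptyset\}$ and $t_m=1$. Then $\mathbb P[F_l]=\Theta(q^{7+l})$, and $D=(1+o(1))t_l^2$ on $F_l$. Summing a geometric series gives
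$$\mathbb E[1/D;\,S\cap Z=\emptyset]=O(B^2q^7/\tau_0^2)=o(q/a^2).\tag{5.8}$$

*The coordinates in $Z$.* Setting them all equal to $a$ gives $2L\le\log a^2+O(1)$, by (5.8). Any minimizer $\theta$ therefore satisfies $\mathbb E[\log(D/a^2)+a^2/D]=O(1)$. The integrand is positive, and $Z\subseteq S$ with probability at least $1/2$. Hence $\|\theta_Z\|^2=\Theta(a^2)$.

The sum $V=N+D=1+s^2+\|\theta\|^2-2\langle\theta_O,\theta^*\rangle$ depends on $\theta_Z$ only through its norm. The function $D\mapsto\log D+V/D$ is strictly convex for $D\le V$. With $\|\theta_Z\|$ and the other coordinates fixed, $L$ is thus a symmetric and strictly convex function of $(\theta_j^2)_{j\in Z}$. These seven numbers are therefore equal at a minimizer.

*The remaining coordinates.* It follows that $N=\Theta(a^2)$ always, and that $D=\Theta(a^2)$ whenever $S\cap Z\ne\emptyset$. By (5.8), $A=\Theta(a^{-2})$ and $b_i=\Theta(qa^{-2})$. Put
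$$w_l=q^{7+l}a^2/\tau_l^4=(q\lambda^4)^l/(qa^2).$$
The event $F_i$ contributes $\Theta(w_i\tau_i^4/t_i^4)$ to $c_i$. All other contributions total $O(a^{-2}+B^4\sum_{l<i}w_l)=o(w_i)$. Since $\tau_iw_i=q\theta_i^*/a^2$, equation (5.2) gives
$$\partial_iL=t_i(c_i-A)-b_i\theta_i^*=\frac{q\theta_i^*}{a^2}\Big[\Theta\big(\tau_i^3/t_i^3\big)-\Theta(1)+o(1)\Big].$$
Choose $B$ large and then $q$ small. This derivative is then positive if $t_i=\tau_i/B$ and negative if $t_i=B\tau_i$. In either case, moving into $\mathcal T$ decreases $L$. So no minimizer lies on $\partial\mathcal T$. ∎

### 5.6. Proof of Theorem 5

On a ball, we transfer Proposition 1 to the sample through uniform convergence of derivatives, as in Mei, Bai and Montanari [11]. A separate argument excludes stationary points outside the ball.

Let $\Gamma=2s/(\rho q)\ge8$, $R_1=C_1s^{14}/\rho$ and $\varepsilon=\Gamma^{-C_2}$, where $C_1$ and then $C_2$ are large universal constants. Let $\mathcal E$ be the event on which the following hold.

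1. Every covariate is missing at least once, $\mathbb P_n[Y^4]\le4s^4$, and $\mathbb P_n[(Y-\langle w,X_O\rangle)^2]\le2(s+\|w\|)^2$ for all $w$.
2. For all $\theta,T,T'$, the empirical and true probabilities of $\{D\le T,\ |e|\ge T'\}$ differ by at most $\varepsilon$.
3. For all $\|\theta\|\le R_1$, each of $\nabla L_n$, $\nabla^2L_n$ and $\Sigma_n$ is within $\varepsilon$ of its expectation, in Euclidean or operator norm.

Each item fails with probability at most $C/n$. For item 1, use the bound $dq^n$, Chebyshev's inequality, and the sub-Gaussian covariance bound $\|\mathbb P_n[X_OX_O^T]\|_{\rm op}\le2$. The events in item 2 are Boolean combinations of three half-spaces in $(1_S,X_O,Y)\in\mathbb R^{2d+1}$. They form a class of VC dimension $O(d)$, so the Vapnik–Chervonenkis inequality applies.

For item 3, test each quantity against a unit vector $h$. The summands are polynomials of degree at most two in $(e,\langle h,X_O\rangle)$, with coefficients bounded by $R_1^C$. This pair is Gaussian given $S$, so the summands have sub-exponential norm at most $R_1^C$. Their Lipschitz constants in $\theta$ are at most $R_1^C(1+Y^2+\|X_O\|^2)$. By Markov's inequality, the average of this bound is at most $n$ times its mean with probability at least $1-1/n$. Bernstein's inequality over an $n^{-3}$-net of the ball and a $1/4$-net of the sphere now bounds the deviations by $R_1^C\sqrt{d\log n/n}\le\varepsilon$.

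**Lemma 4.** *On $\mathcal E$, every stationary point of $L_n$ has norm at most $R_1$.*

*Proof.* Let $\theta$ be stationary with $t:=\|\theta\|\ge50s$, and put $T=10st$. Since $\nabla L_n=\mathbb P_n[\theta_S(1/D-e^2/D^2)-eX_O/D]$, the equation $\langle\nabla L_n,\theta\rangle=0$ reads
$$1=\mathbb P_n[1/D+eY/D-e^2/D^2].\tag{5.9}$$
As $D\ge1$, the Cauchy–Schwarz inequality gives $\mathbb P_n[e^2/D^2]\le\mathbb P_n[Y^2]\le2s^2$.

Records with $D>T$ contribute at most $(1+3st)/T\le1/2$ to (5.9). On the other records, the integrand is at most $1+Y^2/4$. By Cauchy–Schwarz and item 1, $\mathbb P_n[D\le T]\ge1/(9s^4)$. Item 2 then gives
$$\mathbb P[D\le T]\ge1/(10s^4).\tag{5.10}$$

Obtain $w$ from $\theta$ by setting to zero the coordinates with $\theta_j^2>T$. Markov's inequality applied to $\exp(-\|w_S\|^2/T)$ gives $\mathbb P[D\le T]\le\exp(1-\rho\|w\|^2/(2T))$. Together with (5.10), this implies $\|w\|^2\le80s^2t/\rho$.

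Write $e_w=Y-\langle w,X_O\rangle$. We always have $\|(\theta-w)_S\|^2\le D$, and $(\theta-w)_S=0$ when $D\le T$. Hence
$$0=\langle\nabla L_n,\theta-w\rangle=\mathbb P_n\Big[\|(\theta-w)_S\|^2\Big(\frac1D-\frac{e^2}{D^2}\Big)+\frac{e^2-ee_w}D\Big]\ge\mathbb P_n\Big[\frac{e^2}D;D\le T\Big]-\mathbb P_n\Big[\frac{ee_w}D\Big].$$
By Cauchy–Schwarz, the last average is at most $2s(s+\|w\|)\le20s^2\sqrt{t/\rho}$.

When $D\le T$, the conditional standard deviation of $e$ is $\sqrt N\ge t-\sqrt T-s\ge t/2$. So $|e|\ge t/4$ with conditional probability at least $0.6$. By (5.10) and item 2, $\mathbb P_n[D\le T,\ |e|\ge t/4]\ge1/(25s^4)$, and therefore $\mathbb P_n[e^2/D;D\le T]\ge t/(4000s^5)$. Comparing the two bounds gives $t\le C_1s^{14}/\rho$. ∎

We now complete the proof on $\mathcal E$. The matrices $\nabla^2L$ and $\Sigma$ are averages of fixed polynomial expressions in $I_S$, $\theta_S$, $\Delta_O$, $N$ and $1/D$. They are therefore $\Gamma^C$-Lipschitz in operator norm on the unit ball around $\theta^*$. By (2.3) and item 3, there is a radius $\delta=\Gamma^{-C_3}$, with $C_3$ independent of $C_2$, such that
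$$\nabla^2L_n\succeq\tfrac12qA^*I\quad\text{and}\quad\Sigma_n-\nabla^2L_n\succeq\tfrac14\rho I\qquad\text{whenever }\|\Delta\|\le\delta.\tag{5.11}$$

Let $\theta$ be a stationary point of $L_n$ with $\|\Delta\|>\delta$. By Lemma 4 and item 3, $\|\nabla L(\theta)\|\le\varepsilon$. For large $C_2$, we have $\varepsilon R_1\le1/4$ and $\varepsilon\le q\nu\delta/R^3$. Lemma 3 and Proposition 1 then give $\partial_k^2L_n(\theta)\le-4\nu/R^2+\varepsilon<0$, so $\theta$ is a strict saddle.

The coercive function $L_n$ has a global minimizer $\widehat\theta$, which must therefore lie within distance $\delta$ of $\theta^*$. By (5.11), it is the only stationary point in that ball. This proves (a), and (b) follows from Lemma 1 and (5.11).

Finally, strong convexity gives $\|\widehat\theta-\theta^*\|\le2\|\nabla L_n(\theta^*)\|/(qA^*)$. The information identity and (2.3) give $\mathbb E\|\nabla L_n(\theta^*)\|^2\le(d+2)A^*/n$, and (4.1) follows. ∎

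## 6. Discussion

In high dimensions, the spurious maxima of this likelihood are produced by nearly complete records. Such records are exponentially rare, so they can trap EM only at an exponentially large SNR.

Several questions remain open. For fixed $\rho$ and unrestricted coefficients, we have only placed the worst-case exponent between $1/4$ and $1/3$. We have not bounded the number of iterations that EM spends near saddles, and we have not optimized the power of the SNR in the sample size. As in [2], the noise variance is known and the covariates have identity covariance. Step 2 of Proposition 1 relies on exchanging two coordinates, so correlated designs or unequal missing probabilities will require a different comparison.

## References

[1] Absil, P.-A., Mahony, R. and Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.* **16** 531–547.

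[2] Balakrishnan, S., Wainwright, M. J. and Yu, B. (2017). Statistical guarantees for the EM algorithm: From population to sample-based analysis. *Ann. Statist.* **45** 77–120.

[3] Daskalakis, C., Tzamos, C. and Zampetakis, M. (2016). Ten steps of EM suffice for mixtures of two Gaussians. arXiv:1609.00368.

[4] Dempster, A. P., Laird, N. M. and Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm. *J. R. Stat. Soc. Ser. B* **39** 1–38.

[5] Ge, R., Huang, F., Jin, C. and Yuan, Y. (2015). Escaping from saddle points: Online stochastic gradient for tensor decomposition. In *Conference on Learning Theory*.

[6] Hoşten, S. and Sullivant, S. (2007). The algebraic complexity of maximum likelihood estimation for bivariate missing data. arXiv:0709.0935.

[7] Jin, C., Zhang, Y., Balakrishnan, S., Wainwright, M. J. and Jordan, M. I. (2016). Local maxima in the likelihood of Gaussian mixture models: Structural results and algorithmic consequences. arXiv:1609.00978.

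[8] Kwon, J., Qian, W., Caramanis, C., Chen, Y. and Davis, D. (2018). Global convergence of EM algorithm for mixtures of two component linear regression. arXiv:1810.05752.

[9] Lee, J. D., Simchowitz, M., Jordan, M. I. and Recht, B. (2016). Gradient descent only converges to minimizers. In *Conference on Learning Theory*.

[10] Loh, P. and Wainwright, M. J. (2012). Corrupted and missing predictors: Minimax bounds for high-dimensional linear regression. In *ISIT* 2601–2605.

[11] Mei, S., Bai, Y. and Montanari, A. (2018). The landscape of empirical risk for nonconvex losses. *Ann. Statist.* **46** 2747–2774.

[12] Murray, G. D. (1977). Contribution to the discussion of [4]. *J. R. Stat. Soc. Ser. B* **39** 27–28.

[13] Risebrow, B. M. and Berrett, T. B. (2026). Semi-supervised linear regression with missing covariates. arXiv:2602.13729.

[14] Wang, Z., Gu, Q., Ning, Y. and Liu, H. (2014). High dimensional expectation-maximization algorithm: Statistical optimization and asymptotic normality. arXiv:1412.8729.

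[15] Wu, C., Yang, C., Zhao, H. and Zhu, J. (2016). On the convergence of the EM algorithm: A data-adaptive analysis. arXiv:1611.00519.

[16] Wu, Y. and Zhou, H. H. (2019). Randomly initialized EM algorithm for two-component Gaussian mixture achieves near optimality in $O(\sqrt n)$ iterations. arXiv:1908.10935.

[17] Xu, J., Hsu, D. and Maleki, A. (2016). Global analysis of expectation maximization for mixtures of two Gaussians. arXiv:1608.07630.

[18] Yi, X. and Caramanis, C. (2015). Regularized EM algorithms: A unified framework and statistical guarantees. arXiv:1511.08551.
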